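# Treating the Accelerometer as a Gravity Sensor on VTOL UAVs with Linear Drag: Almost Global Stability and a Sharp Climb-Rate Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conventional autopilot of a VTOL UAV estimates the tilt with a complementary filter of gain $k$, which treats the accelerometer as a gravity sensor, and feeds the estimate to a PD torque law. In flight, the premise of the filter is false. We determine when the autopilot works nevertheless, for a rigid vehicle with ideal sensors and linear axisymmetric drag. For constant thrust and a sufficiently fast attitude loop, upright vertical flight is almost globally asymptotically stable if the commanded climb rate is below $g/k$, and unstable if it is above. In the limit of an infinitely fast attitude loop, almost global stability holds exactly up to and including $g/k$. Beyond that value, the mean climb rate of almost every solution of the limiting loop obeys a bound which *decreases* with the thrust and is attained by a stable coning motion. In still air, adding a magnetometer and a low-gain GPS loop yields position regulation from almost every initial condition.

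*Keywords:* VTOL, UAV, complementary filter, accelerometer, almost global stability, position control.

## 1. Introduction

Vertical take-off and landing (VTOL) unmanned aerial vehicles (UAVs) are commonly flown with a complementary filter in the attitude loop, see for example Mahony et al. (2008, 2012). The convergence theory of this filter assumes that the accelerometer measures gravity. Roberts and Tayebi (2011) pointed out that on a VTOL vehicle it measures only the thrust and the aerodynamic force. They warned that the usual assumption might produce unexpected behaviour even in unaccelerated flight, and noted the absence of a rigorous analysis of an attitude observer combined with a position controller.

One response has been to replace the filter. Velocity-aided observers use GPS to account for the acceleration (Hua, 2010; van Goor et al., 2023). Roberts and Tayebi (2011) built such a correction into a position controller. Their proof uses gains that depend on the initial condition, and a non-collinearity condition that is assumed along the closed-loop trajectory. Drag-based observers instead read the accelerometer as an airspeed sensor (Abeywardena et al., 2013; Allibert et al., 2014; Leishman et al., 2014). Martin and Sarras (2015) proved semiglobal convergence of one of these, with a known drag coefficient and with the Coriolis terms neglected. Espíndola and Tang (2025) retain the gravity assumption, regard a small acceleration as a bounded disturbance, and obtain practical stability.

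These results do not explain why the conventional autopilot flies. The closest work is that of Martin and Salaün (2010), who showed from a model linearized at hover that rotor drag turns accelerometer feedback into velocity feedback. We know of no global analysis of this closed loop. Far from hover, the error in the filter's premise is as large as the signal and is generated by the controller itself, so the filter and the vehicle cannot be studied separately.

In this paper we give such an analysis for ideal sensors and linear axisymmetric drag, with arbitrary positive drag coefficients and filter gain $k$. We show that 1) with constant thrust and a sufficiently fast attitude loop, the autopilot rights the vehicle from almost every initial state if the commanded climb rate is below $g/k$; 2) above $g/k$, it destabilizes even a steady climb, in which the accelerometer reads gravity exactly; 3) in still air, with a magnetometer and a sufficiently small position gain, the same filter supports almost global position regulation. The second statement confirms the warning of Roberts and Tayebi, and the first shows where it does not apply. The main step is to prove that, for an infinitely fast attitude loop, no sustained swinging, tumbling or chaotic motion exists up to the threshold itself.

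## 2. Background

Section 2.1 fixes the notation. Section 2.2 states two standard tools in the form that we need.

### 2.1 Attitude Representation and Bounded Functions

The third axis $e_3$ of the inertial frame points downwards, and that of the body frame is opposite to the thrust. The matrix $R\in SO(3)$ maps inertial coordinates to body coordinates, so $\gamma=Re_3\in\mathbb S^2$ is the direction of gravity seen from the body. We write $S(a)b=a\times b$ and $a_\perp=(a_1,a_2)$, and use the bounded function $h(a)=(1+a^Ta)^{-1/2}a$.

An equilibrium is *almost globally asymptotically stable* if it is asymptotically stable and attracts all initial conditions outside a null set. A solution is *complete* if it is defined and bounded on all of $\mathbb R$.

### 2.2 Limit Sets and Invariant Manifolds

The first lemma is a simple case of the attractor–repeller decomposition of Conley (1978).

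**Lemma 1.** *Let $F$ be a $C^1$ vector field on a closed submanifold of a Euclidean space, with all solutions bounded in forward time, and let $E_+\ne E_-$ be equilibria. Suppose that*

*(H1) every complete solution other than $E_-$ tends to $E_+$ as $t\to+\infty$;*

*(H2) no complete solution other than $E_+$ has $E_+$ as an $\alpha$-limit point.*

*Then the following hold.*

*(a) $E_+$ is asymptotically stable, and every solution converges to $E_+$ or to $E_-$.*

*(b) Given a compact set $K$ and neighbourhoods $N_\pm$ of $E_\pm$, there is $\varepsilon_0>0$ such that every $C^1$ curve $\xi:[0,\infty)\to K$ with $\|\dot\xi-F(\xi)\|\le\varepsilon_0$ eventually remains in $N_+$ or eventually remains in $N_-$.*

**Proof:** If $E_+$ were unstable, solutions starting arbitrarily close to it would reach the boundary of a fixed closed ball $B\not\ni E_-$ around it, at times tending to infinity. Shifting time and passing to a limit gives a nonconstant complete solution lying in $B$ for $t\le0$. Its $\alpha$-limit set is compact and invariant, so it contains $E_+$ by (H1), contradicting (H2). Hence $E_+$ is stable. By (H1), every $\omega$-limit set equals $\{E_-\}$ or contains $E_+$. This proves (a).

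Asymptotic stability implies stability under small persistent perturbations (Khalil, 2002, Lemma 9.3). Thus there is an open set $N'\ni E_+$ such that curves with sufficiently small defect which enter $N'$ remain in $N_+$. If (b) failed, there would be curves $\xi_j$ with defects tending to zero which avoid $N'$, and times $t_j\ge j$ with $\xi_j(t_j)\notin N_-$. A subsequence of $\xi_j(t_j+\cdot)$ converges locally uniformly to a complete solution which differs from $E_-$ and avoids $N'$. This contradicts (H1). ∎

The second lemma is the persistence theorem for normally hyperbolic manifolds (Fenichel, 1979, Theorem 9.1; Hirsch et al., 1977, Theorem 4.1). Here "smooth" means $C^r$ for a sufficiently large finite $r$. Each application loses finitely many derivatives, which is harmless because we start from $C^\infty$ equations.

**Lemma 2.** *Let $F_\theta$ be a smooth family of vector fields, and $\mathcal M$ a compact manifold without boundary consisting of equilibria of $F_0$. Suppose that at each point of $\mathcal M$ the linearization has $\dim\mathcal M$ zero eigenvalues, $n_u$ eigenvalues with positive real part, and all others with negative real part. Then $\mathcal M$ has a neighbourhood $N$ such that, for small $\theta$:*

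*(a) The largest invariant set in $N$ is a manifold $\mathcal M_\theta$. It is the graph over $\mathcal M$ of a map that is jointly smooth in the base point and $\theta$, and $\mathcal M_0=\mathcal M$.*

*(b) The points whose forward orbits remain in $N$ lie in a $C^1$ manifold of codimension $n_u$.*

*(c) If $n_u=0$, then $\mathcal M_\theta$ is exponentially attracting, and there is a $C^1$ submersion $\pi:N\to\mathcal M_\theta$ such that the solutions starting at $\xi$ and at $\pi(\xi)$ approach each other exponentially.*

## 3. Flight with the Accelerometer as a Gravity Sensor

Section 3.1 gives the model, and Section 3.2 describes the autopilot. In Section 3.3 we solve the problem for an infinitely fast attitude loop. Section 3.4 treats the complete autopilot and position control, and Section 3.5 considers nonlinear drag.

### 3.1 Equations of Motion

Let $p$ and $v$ be the inertial position and velocity, $\omega$ the body-referenced angular velocity, and $J=J^T>0$ the inertia matrix. The inputs are the thrust per unit mass $u_t$ and the torque $\tau$:

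$$
\begin{aligned}
\dot p&=v, & \dot v&=ge_3-u_tR^Te_3+\delta,\\
\dot R&=-S(\omega)R, & J\dot\omega&=S(J\omega)\omega+\tau .
\end{aligned}\tag{1}
$$

Here $\delta$ is the aerodynamic force per unit mass. The gyroscope measures $\omega$, and the accelerometer measures

$$
b_2=R(\dot v-ge_3)=-u_te_3+R\delta .\tag{2}
$$

Let $v_w$ be a constant wind velocity, and $V=R(v-v_w)$ the body-referenced air velocity. Then

$$
\dot V=S(V)\omega+g\gamma+b_2,\qquad \dot\gamma=S(\gamma)\omega .\tag{3}
$$

Except in Section 3.5, we use the linear rotor drag model (see Faessler et al., 2018) for an axisymmetric vehicle.

**Assumption 1.** $R\delta=-DV$, where $D=\mathrm{diag}(d_1,d_1,d_3)$ and $d_1,d_3>0$ are constant.

### 3.2 Problem Formulation

The conventional autopilot consists of a complementary filter on the sphere and a PD law:

$$
\dot{\hat\gamma}=S(\hat\gamma)\omega+\frac kgS(\hat\gamma)^2b_2,\qquad\hat\gamma\in\mathbb S^2,\tag{4}
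$$

$$
u_t=u_0,\qquad\tau=\ell^2k_1S(e_3)\hat\gamma-\ell k_2\omega .\tag{5}
$$

The constants $u_0,k,k_1,k_2,\ell$ are positive, and $\ell$ sets the bandwidth of the attitude loop. The filter draws $\hat\gamma$ towards $-b_2/g$, which equals $\gamma$ only when $\dot v=0$. Neither equation contains $D$, $J$ or $v_w$.

The thrust determines the *commanded climb rate*, relative to the air,

$$
w=(u_0-g)/d_3 .
$$

In the variables $(V,\gamma)$, upright vertical flight and the inverted dive are

$$
E_+=(-we_3,\ e_3),\qquad E_-=\Big(-\frac{u_0+g}{d_3}e_3,\ -e_3\Big).
$$

Our objective is to determine when the autopilot steers almost every solution to $E_+$.

### 3.3 The Limit of a Fast Attitude Loop

A fast attitude loop keeps $\hat\gamma$ at $e_3$ and the yaw rate at zero. Equation (4) then gives

$$
\omega=\frac kgS(b_2)e_3 .\tag{6}
$$

This limit is justified in Section 3.4. We call (3), (6) the *limiting loop*.

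**Theorem 1.** *Consider the limiting loop under Assumption 1, with $u_t=u_0$ and any $k>0$.*

*(i) $E_+$ is almost globally asymptotically stable if and only if $w\le g/k$. In that case it attracts every solution outside the stable manifold of $E_-$, which has codimension two.*

*(ii) Let $w>g/k$, and set*

$$
w_c=\frac{g^2}{ku_0-gd_3}<\frac gk .
$$

*For every solution with $e_3^T(\gamma(0)\times V(0))\ne0$, there is a constant $C$ such that the height gained relative to the air satisfies*

$$
-\int_0^T\gamma^TV\,dt\le w_cT+C\qquad\text{for all }T\ge0 .\tag{7}
$$

*The rate $w_c$ is attained by an exponentially stable periodic orbit, on which the thrust axis precesses about the vertical at the constant angle $\arccos(kw_c/g)$.*

**Proof:** *Step 1: normalization.* With $\lambda=kd_1/g$, equation (6) reads $\omega=\lambda\,e_3\times V$, and (3) becomes

$$
\begin{aligned}
\dot\gamma_\perp&=-\lambda\gamma_3V_\perp, & \dot V_\perp&=g\gamma_\perp-(d_1+\lambda V_3)V_\perp,\\
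\dot\gamma_3&=\lambda\gamma_\perp^TV_\perp, & \dot V_3&=\lambda\|V_\perp\|^2+g\gamma_3-u_0-d_3V_3 .
\end{aligned}\tag{8}
$$

Let $\nu=\sqrt{kd_1}$. For the rest of this proof we use the time $\nu t$ and write

$$
\gamma=(z,x),\qquad V=\frac g\nu(y,\eta)-\frac gke_3,\qquad z,y\in\mathbb R^2 .
$$

Define

$$
\beta=\frac{d_3}\nu,\qquad L=\frac{d_1}\nu\Big(1-\frac{kw}g\Big),\qquad f=1+\beta(\eta-L),
$$

and put $P=z^Ty$, $Q=\|y\|^2$ and $X=1+x\in[0,2]$. The system is now

$$
\dot z=-xy,\qquad\dot x=P,\qquad\dot y=z-\eta y,\qquad\dot\eta=Q+x-f,\tag{9}
$$

and $w\le g/k$ means $L\ge0$. From (9),

$$
\dot P=1-x^2-xQ-\eta P,\qquad\dot Q=2P-2\eta Q,\tag{10}
$$

and consequently

$$
\frac d{dt}(P+x\eta)=1-xf,\qquad\frac d{dt}\Big(\frac Q2-x\Big)=-\eta Q .\tag{11}
$$

All solutions are bounded in forward time, because (3) gives

$$
V^T\dot V\le(g+|u_t|)\|V\|-\min(d_1,d_3)\|V\|^2 .\tag{12}
$$

The characteristic polynomials at $E_+$ and $E_-$ are, respectively,

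$$
(\sigma+\beta)(\sigma^2+L\sigma+1)^2,\qquad(\sigma+\beta)\big(\sigma^2+(L-2/\beta)\sigma-1\big)^2 .\tag{13}
$$

Hence $E_+$ is unstable if $L<0$, and $E_-$ is always hyperbolic with two unstable directions. By Lemma 1, part (i) follows once we verify (H1) and (H2) for $L\ge0$. In Steps 2–4 we assume $L\ge0$ and fix a complete solution. All its time derivatives are bounded, which justifies each use of Barbalat's lemma.

*Step 2: an inequality along complete solutions.* For a bounded continuous function $\phi$ on $\mathbb R$, let

$$
\bar\phi(t)=\beta\int_0^\infty e^{-\beta\sigma}\phi(t-\sigma)\,d\sigma .
$$

This is the unique bounded solution of $\dot{\bar\phi}=\beta(\phi-\bar\phi)$. Put

$$
Z=\bar X,\qquad\Delta=X-Z,\qquad s=P+X\eta ,
$$

so that $\dot Z=\beta\Delta=\bar P$. Equations (9) and (10) give

$$
\dot s=Q+X(1-f)=\beta\big(Q/\beta+P+LX-s\big).
$$

Since $s$ is bounded, it follows that

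$$
s-\dot Z=\bar Q/\beta+LZ .\tag{14}
$$

We have $P^2\le(1-x^2)Q\le2XQ$, so the Cauchy–Schwarz inequality yields $\beta^2\Delta^2=(\bar P)^2\le2Z\bar Q$. Therefore

$$
Z(s-\dot Z)\ge\beta\Delta^2/2 .\tag{15}
$$

We now distinguish two cases by the sign of

$$
\mathcal B=Z(Q+2X)-4X^2 ,
$$

and construct a different monotone function in each.

*Step 3: if $\mathcal B(t_0)<0$ for some $t_0$, the solution tends to $E_+$.* Wherever $X>0$ we also have $Z>0$, and we define

$$
A=\frac{Q+2X}{X^2},\qquad\mathcal V=\frac{AZ^2}2-2Z+2 .
$$

Two equivalent expressions are

$$
\mathcal V=2-X+\frac{Z^2Q}{2X^2}+\frac{\Delta^2}X=2+\frac{Z\mathcal B}{2X^2}.\tag{16}
$$

By (10), $\dot A=-2Qs/X^3$. Hence

$$
\dot{\mathcal V}=-\frac{Z^2Qs}{X^3}+(AZ-2)\dot Z
=-\frac{Z^2Q}{X^3}(s-\dot Z)+\beta\Delta^2\Big(\frac{ZQ}{X^3}-\frac2X\Big),\tag{17}
$$

and (15) gives

$$
\dot{\mathcal V}\le\frac{\beta\Delta^2}{2X^3}(ZQ-4X^2)=\frac{\beta\Delta^2}{2X^3}(\mathcal B-2XZ).\tag{18}
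$$

Let $[t_0,t_1)$ be the maximal interval on which $\mathcal B<0$. On it $X>0$, and $\mathcal V\le\mathcal V(t_0)=2-a$ with $a>0$. Since $\mathcal V\ge2-X$ and $\mathcal V\ge2-2Z$, we obtain $X\ge a$ and $Z\ge a/2$. Then (16) gives $\mathcal B\le-a^3$, so $t_1=\infty$.

As $\mathcal V\ge0$, inequality (18) shows that $\Delta^2$ is integrable on $[t_0,\infty)$. By (14) and (17), so is $Q\bar Q$, and thus $Q\bar Q\to0$. The identity

$$
\frac d{dt}(\bar Q)^2=2\beta\big(Q\bar Q-(\bar Q)^2\big)
$$

gives $\bar Q\to0$. Barbalat's lemma now yields $\dot{\bar Q}\to0$, hence $y\to0$, and then $\dot y\to0$, hence $z\to0$. Since $X\ge a$, we have $x\to1$, and (9) gives $\eta\to L$. The solution tends to $E_+$.

*Step 4: if $\mathcal B\ge0$ on $\mathbb R$, the solution is $E_-$.* Consider the bounded function

$$
\mathcal U=2\eta+3(P+x\eta)-\beta\Big(\frac Q2-x\Big)-\frac{f^2}{2\beta}-\frac{4Z}\beta .
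$$

Using (9), (11), $\dot f=\beta\dot\eta$ and $\beta\eta=f-1+\beta L$, we find

$$
\begin{aligned}
\dot{\mathcal U}&=(2-f)(Q+x-f)+3(1-xf)+(f-1+\beta L)Q-4\Delta\\
&=(f-1-2x)^2+4\|z\|^2+\beta LQ+(Q-6X+4Z).
\end{aligned}
$$

The last term is nonnegative. If $Z>0$, this follows from

$$
Z(Q-6X+4Z)=\mathcal B+4\Delta^2 .
$$

If $Z=0$, then $\mathcal B\ge0$ forces $X=0$, and the term equals $Q$. Therefore

$$
\dot{\mathcal U}\ge4\|z\|^2 .\tag{19}
$$

Thus $\|z\|^2$ is integrable on $\mathbb R$. At both ends of the time axis, $z\to0$ and $\dot z\to0$, so $y\to0$ and $x$ tends to $1$ or $-1$. The limit $1$ would give $\mathcal B\to-8$, so both limits are $-1$. Then $Z\to0$ and $f=\overline{Q+x}\to-1$ at both ends. Consequently $\mathcal U$ has the same limit at $\pm\infty$, and (19) forces $z\equiv0$. It follows that $x\equiv-1$, $y\equiv0$ and $f\equiv-1$, which is $E_-$.

Steps 3 and 4 prove (H1). For (H2), suppose that the state tends to $E_+$ along a sequence $t_j\to-\infty$. By continuous dependence, $X(t_j-\sigma)\to2$ for each $\sigma$, so $Z(t_j)\to2$ by dominated convergence. Thus $\mathcal B(t_j)\to-8$ and $\mathcal V(t_j)\to0$. By Step 3, $\mathcal V$ is nonincreasing after $t_j$ for large $j$, so $\mathcal V\equiv0$. Then (16) gives $x\equiv1$ and $y\equiv0$, and boundedness gives $\eta\equiv L$. This completes part (i).

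*Step 5: the bound beyond the threshold.* Let $L<0$ and

$$
f_0=1-\beta L=\frac{u_0}g-\frac{d_3}k>1,
$$

so that $f=f_0+\beta\eta$ and $w_c=g/(kf_0)$. Integrals below are over $[0,T]$, and $O(1)$ denotes a quantity bounded in $T$.

The function $M=z_1y_2-z_2y_1$ satisfies $\dot M=-\eta M$. It is bounded and $M(0)\ne0$, so $\int\eta$ is bounded below. Next,

$$
\frac d{dt}\Big(\frac Q2-x+\frac{\eta^2}2\Big)=x\eta-f_0\eta-\beta\eta^2 ,
$$

so $\int x\eta=f_0\int\eta+\beta\int\eta^2+O(1)$ is also bounded below. The first identity in (11) gives

$$
f_0\int x=T-\beta\int x\eta+O(1).
$$

Finally, $\int P=O(1)$ and

$$
-\gamma^TV=\frac gkx-\frac g\nu(P+x\eta).\tag{20}
$$

Integrating (20) and returning to the original time proves (7).

*Step 6: the coning motion.* System (9) has the periodic solution

$$
x=1/f_0,\quad\eta=0,\quad z=\sqrt{1-x^2}\,\big(\cos(\sqrt x\,t),\sin(\sqrt x\,t)\big),\quad y=-\dot z/x .
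$$

On it $P=0$ and $Q=f_0-x>0$, and its climb rate is $w_c$ by (20). Near this orbit $M\ne0$, so $(x,P,Q,\eta)$ and the polar angle of $z$ are coordinates. By (9) and (10), the first four obey a closed system, in which the orbit is an equilibrium with characteristic polynomial

$$
(\sigma^2+a_1)(\sigma^2+\beta\sigma+a_2)-a_3,\qquad a_1=4x+Q,\quad a_2=2Q,\quad a_3=6xQ .
$$

Since $a_1,a_2,\beta>0$, the Routh–Hurwitz conditions reduce to $0<a_3<a_1a_2$, which holds. The orbit is therefore hyperbolic and exponentially stable. ∎

System (9) is a spherical pendulum whose friction coefficient $\eta$ has its own dynamics, as in the thermostat of Hoover (1985). The use of a lagged signal in $\mathcal V$ was suggested by the multipliers of Zames and Falb (1968). The instability comes from the Coriolis term $-\lambda V_3V_\perp$ in (8), which vanishes in the linearization at hover and cancels the lateral drag at $V_3=-g/k$.

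### 3.4 The Complete Autopilot and Position Control

We return to the rigid body, the filter and the PD law. No assumption is made on the initial estimate $\hat\gamma(0)$.

**Theorem 2.** *Consider (1), (4), (5) under Assumption 1, in the variables $(V,\gamma,\hat\gamma,\omega)$. Fix $J,D,k,k_1,k_2,u_0$ with $w\ne g/k$, and let $E=(-we_3,e_3,e_3,0)$. There is $\ell_0$ such that the following hold for every $\ell\ge\ell_0$.*

*(i) If $w<g/k$, then $E$ is almost globally asymptotically stable and locally exponentially stable.*

*(ii) If $w>g/k$, then $E$ is unstable and attracts only a null set. There is an exponentially stable periodic orbit whose mean climb rate tends to $w_c$ as $\ell\to\infty$.*

For position control, let $p_r$ be constant and let $e_p=p-p_r$ be measured by GPS. A magnetometer provides $b_1=Rr_1$, where $r_1$ is constant, known and not vertical. We choose the horizontal axes and the scale of $r_1$ so that $e_3\times r_1=e_2$. The matrix

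$$
\hat R=\big[\,(\hat\gamma\times b_1)\times\hat\gamma,\ \ \hat\gamma\times b_1,\ \ \hat\gamma\,\big]
$$

then equals $R$ whenever $\hat\gamma=\gamma$. We keep the filter (4) and replace (5) by

$$
u_t=u_0+\mu g\,e_3^Th,\qquad
\tau=\ell^2k_1S(e_3)(\hat\gamma+\mu\hat Rh)-\ell k_2\omega,\qquad h=h(\mu e_p).\tag{21}
$$

**Theorem 3.** *Consider (1), (4), (21) under Assumption 1, with $v_w=0$ and $u_0=g$. For any $J,D,k,k_1,k_2,r_1$ as above, there are $\ell_0>0$ and $\mu_0\in(0,1)$ with the following property. If $\ell\ge\ell_0$ and $0<\mu\le\mu_0$, then $g(1-\mu)\le u_t\le g(1+\mu)$, and for almost every initial condition all states are bounded and*

$$
e_p\to0,\qquad v\to0,\qquad\omega\to0,\qquad\gamma\to e_3,\qquad\hat\gamma\to e_3 .
$$

**Proof of Theorems 2 and 3:** Since (5) is the case $\mu=0$ of (21), we treat both together. Let $\epsilon=1/\ell$ and $\theta=(\epsilon,\mu)$.

*Step 1: compactification.* We describe the position by

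$$
H=(h_0,h)=\frac{(1,\mu e_p)}{\sqrt{1+\mu^2\|e_p\|^2}},\qquad\dot H=\mu h_0(I_4-HH^T)\begin{bmatrix}0\\ v\end{bmatrix}.
$$

This is the Poincaré compactification, and the equation is smooth on all of $\mathbb S^3$. For $\mu>0$, the map $p\mapsto H$ is a diffeomorphism onto the hemisphere $h_0>0$. For Theorem 3 let $\xi=(V,R,H)$. For Theorem 2 fix $\mu=0$ and let $\xi=(V,\gamma)$.

Put $\Omega=\epsilon\omega$, and let a prime denote differentiation with respect to $\ell t$. Then

$$
\begin{aligned}
\hat\gamma'&=S(\hat\gamma)\Omega+\epsilon\tfrac kgS(\hat\gamma)^2b_2,\\
J\Omega'&=S(J\Omega)\Omega+k_1S(e_3)(\hat\gamma+\mu\hat Rh)-k_2\Omega .
\end{aligned}\tag{22}
$$

The derivative $\xi'$ is a $C^\infty$ function of the state and $\theta$, and vanishes when $\Omega=0$ and $\epsilon=0$.

For $\|\theta\|\le1$ we have $\Omega^TJ\Omega'\le C\|\Omega\|-k_2\|\Omega\|^2$. Together with (12), this shows that all solutions exist in forward time and eventually satisfy $\|V\|,\|\Omega\|\le\rho$, where $\rho$ is independent of $\theta$ and of the initial condition.

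In all right-hand sides, replace $V$ by $\chi(V)V$, where the $C^\infty$ cutoff $\chi$ equals one for $\|V\|\le3\rho$ and zero for $\|V\|\ge4\rho$. Then identify opposite faces of the cube $[-5\rho,5\rho]^3$. The tails of the original solutions are solutions of the modified system, and $\xi$ now ranges over a compact manifold without boundary.

*Step 2: the fast dynamics.* At $\theta=0$, system (22) is the familiar PD loop for the reduced attitude (Chaturvedi et al., 2011). Its energy $\frac12\Omega^TJ\Omega+k_1(1-\hat\gamma_3)$ has derivative $-k_2\|\Omega\|^2$. By LaSalle's principle in both time directions, each nonconstant complete solution runs from $(-e_3,0)$ to $(e_3,0)$. Thus Lemma 1 applies.

With $\vartheta=S(e_3)\hat\gamma$, the linearizations at $(\pm e_3,0)$ are

$$
\vartheta'=\pm S(e_3)^2\Omega,\qquad J\Omega'=k_1\vartheta-k_2\Omega .
$$

The form $\frac12\Omega^TJ\Omega\pm\frac{k_1}2\|\vartheta\|^2$ has derivative $-k_2\|\Omega\|^2$, and $\Omega\equiv0$ forces $\vartheta\equiv0$. Hence no eigenvalue lies on the imaginary axis. For the upper sign the form is positive definite, so the linearization is Hurwitz. For the lower sign it takes negative values, so there is an unstable eigenvalue.

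Lemma 2 therefore applies to $\mathcal M^\pm=\{\hat\gamma=\pm e_3,\ \Omega=0\}$. By Lemma 1(b), for small $\theta$ every solution eventually remains in the neighbourhood of $\mathcal M^+$ or of $\mathcal M^-$ provided by Lemma 2. The initial conditions leading to the second alternative lie in countably many flow preimages of a manifold of positive codimension, so they form a null set. Every other solution is asymptotic to a solution on $\mathcal M^+_\theta$, which eventually satisfies $\|V\|\le2\rho$. Since $\pi$ is a submersion, a null subset of $\mathcal M^+_\theta$ corresponds to a null set of initial conditions.

*Step 3: the slow dynamics.* On $\mathcal M^+_\theta$, both $\hat\gamma$ and $\Omega$ are smooth functions of $(\xi,\theta)$. For $\epsilon=0$, small $\mu$ and each $\xi$, the implicit function theorem gives $\hat\gamma$ near $e_3$ with $S(e_3)(\hat\gamma+\mu\hat Rh)=0$. With $\Omega=0$ this is an equilibrium, so it lies on $\mathcal M^+_\theta$. Thus $\Omega$ vanishes at $\epsilon=0$, and $\omega=\Omega/\epsilon$ extends smoothly to $\epsilon=0$. In the original time, $\xi$ therefore obeys a smooth family of vector fields, which we call the *slow system*.

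At $\theta=0$ the function $\hat\gamma$ is identically $e_3$, so (4) gives $S(e_3)\omega=-\frac kgS(e_3)^2b_2$. The third component of Euler's equation in (1) reads

$$
k_2\omega_3=\epsilon\,e_3^T\big(S(J\omega)\omega-J\dot\omega\big),
$$

so $\omega_3=0$ at $\theta=0$. These two relations are equivalent to (6). Hence, at $\theta=0$ and for $\|V\|\le3\rho$, the pair $(V,\gamma)$ obeys the limiting loop and $H$ is constant.

*Step 4: proof of Theorem 2.* Here $E$ is an equilibrium for every $\epsilon$, so it lies on $\mathcal M^+_\theta$. By (13), $E_+$ and $E_-$ are hyperbolic equilibria of the slow system at $\theta=0$, and Lemma 2 applies to each.

Let $w<g/k$. The limiting loop satisfies (H1) and (H2). By Lemma 1(b), the slow solutions found in Step 2 eventually remain near $E_+$ or near $E_-$. The latter form a null set by Lemma 2(b). The former converge to $E$ by Lemma 2(a) and (c). The eigenvalues at $E$ tangent and normal to $\mathcal M^+_\theta$ all have negative real parts. This proves (i).

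Let $w>g/k$. Then $E_+$ has four unstable eigenvalues, so $E$ is unstable and, by Lemma 2(b), attracts a null set. The hyperbolic attracting periodic orbit of Theorem 1 persists under $C^1$-small perturbations and varies continuously with them. It is also exponentially stable in the full space, because $\mathcal M^+_\theta$ is exponentially attracting. This proves (ii).

*Step 5: proof of Theorem 3.* Now $w=0<g/k$. The sets

$$
\mathcal N^\pm=\{\xi:(V,Re_3)=E_\pm\}\cong\mathbb S^1\times\mathbb S^3
$$

are compact manifolds of equilibria of the slow system at $\theta=0$, with normal eigenvalues given, up to the factor $\nu$, by (13). As in Step 4, Lemmas 1(b) and 2 show that almost every solution approaches $\mathcal N^+_\theta$. On this manifold, all states are smooth functions of the heading, $H$ and $\theta$.

For $\mu=0$, the manifold $\mathcal N^+_\theta$ consists of equilibria with $v=\omega=0$ and $\gamma=\hat\gamma=e_3$. Thus on $\mathcal N^+_\theta$ the vector field and the functions $v$, $\omega$, $\gamma-e_3$, $\hat\gamma-e_3$ are $O(\mu)$ in the $C^1$ norm, uniformly in $\epsilon$. The time derivatives of these functions are therefore $O(\mu^2)$.

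Equations (3) and (2) now give $S(e_3)\omega=O(\mu^2)$ and $b_2=-g\gamma+O(\mu^2)$. Equation (4) gives $S(\hat\gamma)^2\gamma=O(\mu^2)$, so $\hat\gamma=\gamma+O(\mu^2)$ and $\hat R=R+O(\mu^2)$. Euler's equation gives $\tau=O(\mu^2)$, and the first two components of the torque in (21) yield

$$
S(e_3)R(e_3+\mu h)=O(\mu^2).
$$

Since $u_t=g\|e_3+\mu h\|+O(\mu^2)$, we obtain $u_tR^Te_3=g(e_3+\mu h)+O(\mu^2)$. By axisymmetry, $R^TDR=D+O(\mu)$. The velocity equation in (1) then shows that, on $\mathcal N^+_\theta$,

$$
v=-\mu gD^{-1}h+\mu^2\zeta ,\tag{23}
$$

where $\zeta$ is a $C^1$ function of the heading, $H$ and $\theta$.

Hover at $p_r$, with any heading, is an equilibrium for every $\theta$ and hence lies on $\mathcal N^+_\theta$. So $\zeta=0$ at $H=(1,0)$, and $\|\zeta\|\le C\|h\|$ for $h_0\ge0$, with $C$ independent of $\theta$. Along a solution approaching $\mathcal N^+_\theta$, equation (23) holds up to a term tending to zero. With $c_0=g/\max(d_1,d_3)$, this gives

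$$
e_p^T\dot e_p\le-\|e_p\|\Big(\mu(c_0-C\mu)\,\|h(\mu e_p)\|-o(1)\Big).
$$

For $\mu<c_0/C$ it follows that $e_p\to0$. The solution therefore approaches the part of $\mathcal N^+_\theta$ where $H=(1,0)$. This is the circle of hover equilibria, which gives the remaining limits. ∎

In contrast with Roberts and Tayebi (2011), the gains in Theorem 3 do not depend on the initial condition, nothing is assumed about the apparent acceleration along the trajectory, and the rotational dynamics are included. The theorem does not contain theirs, since the drag model differs and our position gain must be small.

### 3.5 Nonlinear Drag

For the limiting loop, neither the global behaviour at hover nor the obstruction above $g/k$ is peculiar to linear drag. Part (i) below includes isotropic quadratic drag. Part (ii) allows lift and any altitude controller.

**Proposition 1.** *Consider (3), (6) without Assumption 1.*

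*(i) Let $u_t=g$ and $R\delta=-c(\|V\|)V$, where $c$ is $C^1$ and nondecreasing on $[0,\infty)$, and positive on $(0,\infty)$. Then $(V,\gamma)=(0,e_3)$ is almost globally asymptotically stable for every $k>0$.*

*(ii) Suppose that along a solution $(R\delta)_\perp=-c(t)V_\perp$ with $c\ge0$ continuous, while the thrust and the axial force are arbitrary continuous functions. If $e_3^T(\gamma(0)\times V(0))\ne0$, the solution cannot converge to $(-we_3,e_3)$ for any $w>g/k$.*

**Proof:** Let $\kappa=k/g$. In case (i), solutions are bounded in forward time, and (8) holds with $d_1=d_3=c$ and $\lambda=\kappa c$. The function $s_0=V^T(\gamma+e_3)$ satisfies

$$
\dot s_0=c\,(\kappa\|V_\perp\|^2-s_0).
$$

Suppose $s_0(t_0)<0$ on a complete solution. Then $s_0\le s_0(t_0)$ at all earlier times. This bounds $\|V\|$ and $c$ away from zero and forces $s_0\to-\infty$ in backward time, which is impossible. Hence $s_0\ge0$ on complete solutions.

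Where $\gamma_3>-1$, define

$$
\mathcal H=\kappa\int_0^{\|V\|}c(r)\,r\,dr-2g\ln\frac{1+\gamma_3}2 .
$$

This function is nonnegative and vanishes only at hover. Along complete solutions,

$$
\dot{\mathcal H}=-\kappa c\Big(g\,\frac{1-\gamma_3}{1+\gamma_3}\,s_0+c\|V\|^2\Big)\le0 .
$$

This proves (H2). If $\gamma_3>-1$ at some time, Barbalat's lemma gives $V\to0$ and $\dot V\to0$, hence $\gamma\to e_3$. If $\gamma_3\equiv-1$, then $V_\perp\equiv0$ and $\dot V_3=-2g-c(|V_3|)V_3$, whose only complete solution is its unique equilibrium. This proves (H1). The inverted equilibrium is a hyperbolic saddle, since its axial eigenvalue is negative and its two lateral blocks have determinant $-g\kappa c<0$. Lemma 1(a) gives (i).

In case (ii), the first line of (8) holds with $d_1=c$ and $\lambda=\kappa c$. Thus $m=e_3^T(\gamma\times V)$ satisfies

$$
\dot m=-c\,(1+\kappa V_3)\,m,
$$

and never vanishes. If $V_3\to-w<-1/\kappa$, then $|m|$ is eventually nondecreasing, whereas convergence to vertical flight requires $m\to0$. ∎

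## 4. Numerical Example

We evaluate the formulas of Theorem 1 for $g=9.81\ \mathrm{m/s^2}$, $k=1\ \mathrm s^{-1}$ and $d_3=0.5\ \mathrm s^{-1}$. The values do not depend on $d_1$.

| Thrust-to-weight ratio $u_0/g$ | Commanded climb rate (m/s) | Long-run mean climb rate of almost every solution (m/s) | Tilt of the stable motion |
|---|---|---|---|
| 1.25 | 4.91 | 4.91 | 0° |
| 1.5 | 9.81 | 9.81 | 0° |
| 2 | 19.62 | at most 6.54 | 48° |
| 3 | 39.24 | at most 3.93 | 66° |

The threshold is reached at the thrust-to-weight ratio $1+d_3/k=1.5$. Doubling the thrust from that value reduces the mean climb rate by at least 60%. To climb at a rate $w>0$ in this model, the filter gain must satisfy $k\le g/w$.

## 5. Conclusion

We have determined when a VTOL UAV with linear axisymmetric drag may treat its accelerometer as a gravity sensor. With constant thrust and a sufficiently fast attitude loop, the conventional autopilot makes upright flight almost globally stable below the climb rate $g/k$ and unstable above it. In the limiting loop, the local and almost global stability thresholds coincide for all drag coefficients. In still air, the same filter supports almost global position regulation with a magnetometer and a low-gain GPS loop.

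The constants $\ell_0$ and $\mu_0$ are not explicit. The analysis does not cover aerodynamic moments, sensor errors, or filters that normalize the accelerometer signal or estimate a gyro bias. We have not shown that coning attracts almost every solution beyond the threshold.
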